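# From MAGs to PAGs: A Direct Algorithm and Its Equivalence to Finding 4-Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) records what conditional independencies reveal about a causal structure with latent confounding and selection bias. It represents a Markov equivalence class of maximal ancestral graphs (MAGs). While the representative of a class of DAGs can be computed in linear time, PAGs are obtained by iterating the orientation rules of the FCI algorithm. Wienöbst, Bannach, and Liśkiewicz [UAI 2022] raised the problem of finding a direct transformation. We give one that runs in time $O(m(n+b))$ for MAGs with $n$ vertices and $m$ edges, $b$ of them bidirected, and in time $O(n^{3.26})$ with fast matrix multiplication. We also determine the complexity of the task: up to an additive $O(n^3)$, it is equivalent to finding all edges of a graph that lie in a 4-clique. It has a truly subquartic combinatorial algorithm if, and only if, 4-clique detection has one, although Markov equivalence can be tested in cubic time. The same holds for the orientation stage of FCI.

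## 1 INTRODUCTION

Observational data rarely determine a single causal graph. Different graphs may encode the same conditional independencies, and one can only learn the features they have in common. For directed acyclic graphs (DAGs), these features are displayed by the CPDAG, which Chickering [1995] showed how to compute from any member of the class in linear time.

With latent and selection variables, DAGs are replaced by *maximal ancestral graphs* (MAGs) [Richardson and Spirtes, 2002] and CPDAGs by *partial ancestral graphs* (PAGs). For instance, the graph with edges $a\to c$, $a'\to c$, and $c\to d$ has the PAG with edges $a\circ\!\!\to c$, $a'\circ\!\!\to c$, and $c\to d$. The circles indicate that the first two edges may be due to confounding. The tail of the third says that $c$ is a cause of $d$. PAGs are the output of the FCI algorithm [Spirtes et al., 2000, Zhang, 2008b], and score-based methods construct them repeatedly when moving between classes [Claassen and Bucur, 2022, Hu and Evans, 2024].

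Wienöbst et al. [2022] showed that Markov equivalence of MAGs can be tested in time $O(n^3)$. For computing the PAG by orientation rules, they gave the rough estimate $O(nm^3)$. They pointed out that Chickering's algorithm has no counterpart for MAGs, and suggested that one might lead to a still faster equivalence test.

The main contribution of this paper is to determine the complexity of this transformation. We give a direct algorithm that takes time $O(nm)$ plus a single search for 4-cliques. Conversely, we encode the 4-cliques of an arbitrary graph in the tails of a PAG with linearly many vertices. Under the usual hypothesis on clique detection, *computing the PAG is therefore harder than testing Markov equivalence* for combinatorial algorithms. The extra cost lies in the tails alone: we compute the invariant arrowheads, which already determine the class, in time $O(\Delta m)$ for maximum degree $\Delta$.

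| Task | Time | At least as hard as |
|---|---|---|
| DAG to CPDAG [Chickering, 1995] | $O(m)$ | |
| MAG to invariant arrowheads | $O(\Delta m)$ | |
| DAG to PAG | $O(nm)$ | transitive closure |
| MAG to PAG, bounded degree | $O(n^2)$ | directed $k$-cycle in sparse graphs |
| MAG to PAG | $O(m(n+b))$ and $O(n^{3.26})$ | 4-clique |

Table 1: Our results, with the DAG case for comparison.

The algorithms and reductions are unconditional. Statements about optimality depend on the hardness of the problems in the last column.

## 2 PRELIMINARIES

We consider graphs with vertex set $V$, at most one edge per pair of vertices, and no isolated vertices, so that $n\le 2m$. Each end of an edge carries a *mark*. In a mixed graph, marks are arrowheads or tails, giving the edges $u\to v$, $u\leftrightarrow v$, and $u-v$. We write $u\ast\!\!\to v$ for an arrowhead at $v$ on the edge between $u$ and $v$. The set $An_G(v)$ contains $v$ and all vertices with a directed path to $v$, and $U_G$ is the set of endpoints of undirected edges. An inner vertex of a path or walk is a *collider* if both its edges have an arrowhead at it. On a *collider path*, all inner vertices are colliders.

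**Ancestral Graphs.** A mixed graph $G$ is *ancestral* if $u\ast\!\!\to v$ implies $v\notin An_G(u)\cup U_G$. A walk is *open given* $Z$ if every collider on it is in $Z$ and every other inner vertex is outside $Z$. Vertices $x,y\notin Z$ are *$m$-separated* by $Z$ if no walk between them is open given $Z$. This is equivalent to the definition via paths (see van der Zander et al. [2019]). An ancestral graph is a MAG if any two nonadjacent vertices are $m$-separated by some set. This holds if, and only if, no two nonadjacent vertices are joined by an *inducing path*, i.e., a collider path each of whose inner vertices is an ancestor of an endpoint [Richardson and Spirtes, 2002]. Undirected edges are allowed throughout.

**Partial Ancestral Graphs.** MAGs are *Markov equivalent* if they have the same $m$-separations. We call the MAGs equivalent to a given MAG $G$ the *members* of its class. They all have the same adjacencies. A mark is *invariant* if it occurs in every member. The PAG of $G$ keeps the invariant marks and replaces the others by circles.

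**Problem 2.1** (MAG-TO-PAG).
*Instance: A MAG $G$. Task: Compute the PAG of $G$.*

**Cliques.** We compare this problem with the following one.

**Problem 2.2** (EDGE-4-CLIQUE).
*Instance: An undirected graph with $N$ vertices. Task: Find all edges that lie in a 4-clique.*

Let $X$ be the $N\times N^2$ matrix that records whether a vertex forms a triangle with a pair. Problem 2.2 is solved by computing $XX^{\top}$ (cf. Eisenbrand and Grandoni [2004]), which takes time $O(N^{3.26})$ [Le Gall, 2012]. As is customary, algorithms that avoid fast matrix multiplication are informally called *combinatorial*. A standard hypothesis is that no combinatorial algorithm detects a 4-clique in *truly subquartic* time, that is, in time $O(N^{4-\varepsilon})$ for some $\varepsilon>0$ [Abboud et al., 2018]. We always take $0<\varepsilon\le 1$.

## 3 HISTORY

The established way to compute a PAG starts with circles at all edge ends. It first applies R0 wherever possible and then applies R1–R4 exhaustively. A path $\langle x,q_1,\dots,q_p,v,y\rangle$ with $p\ge1$ is *discriminating* if $x$ and $y$ are nonadjacent and every $q_i$ is a collider and a parent of $y$.

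- **R0.** Copy every unshielded collider $u\ast\!\!\to v\leftarrow\!\!\ast w$ of $G$, where *unshielded* means that $u,w$ are nonadjacent.
- **R1.** If $u\ast\!\!\to v\circ\!\!-\!\!\ast w$ with $u,w$ nonadjacent, orient $v\to w$.
- **R2.** If $u\to v\ast\!\!\to w$ or $u\ast\!\!\to v\to w$ with $u,w$ adjacent, orient $u\ast\!\!\to w$.
- **R3.** If $u\ast\!\!\to v\leftarrow\!\!\ast w$ is unshielded, $u\ast\!\!-\!\!\circ z\circ\!\!-\!\!\ast w$, and $z\ast\!\!-\!\!\circ v$, orient $z\ast\!\!\to v$.
- **R4.** If a discriminating path ends in $q,v,y$ with $v\circ\!\!-\!\!\ast y$, orient $v\to y$ if $G$ has this edge, and $q\leftrightarrow v\leftrightarrow y$ otherwise.

**Theorem 3.1** ([Ali et al., 2005, Zhang, 2007, 2008b]). *Every mark placed by R0–R4 is invariant, and every invariant arrowhead is placed.*

Zhang [2007, 2008b] added six rules, R5–R10, that supply the remaining tails. Three of them search for paths without shielded triples. We use neither these rules nor their completeness.

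Later work modified the rule-based construction. Claassen and Bucur [2022] describe a class by its triples with order, computable in linear time for bounded degree, and orient the PAG from them. Hu and Evans [2024] and Venkateswaran and Perković [2024] give further variants. Representations that keep only arrowheads were studied by Ali et al. [2005] and, for more general graphs, by Meek and Sadeghi [2026]. For DAGs, Wienöbst et al. [2021] proved that Meek's rules can be applied in cubic time and gave a conditional lower bound for extending partially directed graphs. We know of no earlier lower bound for Problem 2.1.

We build on the following criterion, which also holds in the presence of undirected edges.

**Theorem 3.2** (Constructive-SRC [Wienöbst et al., 2022]). *Two MAGs are Markov equivalent if, and only if, they have the same adjacencies and unshielded colliders, and no edge $v\leftrightarrow y$ that ends a discriminating path $\langle x,\dots,v,y\rangle$ in one of them is $v\to y$ in the other.*

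## 4 A CONSTRUCTIVE CRITERION FOR THE MARKS OF A PAG

Fix a MAG $G$ with PAG $P$. We first characterize the arrowheads of $P$ and then express its tails in terms of the arrowheads.

Write $v\rightharpoonup u$ if $v$ and $u$ are adjacent and their edge has no arrowhead at $v$ in $P$. Equivalently, some member has a tail there. We then call $u$ a *peer* of $v$ if also $u\rightharpoonup v$, and a *successor* of $v$ otherwise. Let $Out(v)$ be the set of peers and successors of $v$, and let $\preceq$ be the reflexive and transitive closure of $\rightharpoonup$. The classes of vertices with $u\preceq v\preceq u$ are called *buckets*. We list them in an order that extends $\preceq$.

The next notion treats unshielded triples and discriminating paths together, as in Corollary 4.4 of Wienöbst et al. [2022].

**Definition 4.1.** *A* fan *in a MAG or PAG is a path $\langle q_0,q_1,\dots,q_k,y\rangle$, $k\ge1$, such that*

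*(i) $q_0$ is not adjacent to $y$, and $q_0\ast\!\!\to q_1$, and*

*(ii) for $1\le i<k$, the vertex $q_i$ is a collider on the path and is joined to $y$ by an edge without arrowhead at $q_i$.*

*The fan* fixes *the mark at $q_k$ on its last edge.*

In an ancestral graph, the vertices in (ii) are parents of $y$. A fan that fixes an arrowhead is then a collider path, since $q_k\to q_{k-1}\to y\ast\!\!\to q_k$ is impossible. By Theorem 3.2, two MAGs with the same adjacencies are equivalent if every arrowhead fixed by a fan in either of them is present in the other.

### Arrowheads

The first lemma rests on the known principle that a vertex which destroys a separation is not an ancestor of the separated vertices (see Claassen and Heskes [2011], Meek and Sadeghi [2026]). We apply it to all members at once.

**Lemma 4.2.** *No member contains a collider path between nonadjacent $x$ and $y$ on which every inner vertex $w$ satisfies $w\preceq x$ or $w\preceq y$.*

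*Proof.* Let $Z$ separate $x$ and $y$. Let $D$ be the set of all $w\notin Z\cup\{x,y\}$ such that $Z\cup\{w\}$ does not separate them. This set is the same in all members. We claim that $w\in D$ and $w\rightharpoonup w'$ imply $w'\in D$.

Choose a member with a tail at $w$ on the edge to $w'$, and in it a walk from $x$ to $y$ that is open given $Z\cup\{w\}$. The walk contains $w$ as a collider, so $w$ has an arrowhead and the edge is $w\to w'$. Follow the walk from either end to the nearest occurrence of $w$, and append $w\to w'$. This gives walks from $x$ and from $y$ to $w'$ that are open given $Z$ and end in arrowheads. Since $Z$ separates $x$ and $y$, we get $w'\notin Z\cup\{x,y\}$. Cut both walks at their first visit to $w'$ and join them. The result is not open given $Z$, so $w'$ is a collider on it. Hence it is open given $Z\cup\{w'\}$, which proves the claim.

As $x,y\notin D$, a vertex $w$ with $w\preceq x$ or $w\preceq y$ is not in $D$. We may therefore add the inner vertices of the assumed path to a separating set one at a time. The final set still separates $x$ and $y$, but it opens the path. □

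Call an arrowhead *derivable* in a member $M$ if it is fixed by a fan in $M$, or follows from a derivable $u\ast\!\!\to v$ and a third vertex $w$ by one of these steps:

- **A1.** If $w$ is adjacent to $v$, and $M$ contains $w\to u$ or $w-u$, derive $w\ast\!\!\to v$.
- **A2.** If $M$ contains $v\to w$ and $u,w$ are adjacent, derive $u\ast\!\!\to w$.
- **A3.** If $M$ contains $v\to w$ and $u,w$ are nonadjacent, derive $v\ast\!\!\to w$.

The tails in these steps are read from $M$ and need not be invariant. Each step thus has only one derived premise, and derivability is a reachability problem.

**Theorem 4.3.** *For every member $M$ and adjacent $u,v$, the following are equivalent: (i) $u\ast\!\!\to v$ is derivable in $M$; (ii) $v\not\preceq u$; (iii) $u\ast\!\!\to v$ is in $P$.*

*Proof.* (i) implies (ii). For arrowheads fixed by fans, this is Lemma 4.2. Steps A1 and A2 preserve (ii) by transitivity. For A3, it suffices to show that a neighbor $u$ of $v$ with $v\not\preceq u$ is adjacent to the whole bucket of $v$. The vertex $w$ in A3 then lies outside that bucket, so $w\not\preceq v$.

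Suppose $u$ is not adjacent to the whole bucket. As the bucket is strongly connected under $\rightharpoonup$, it contains $z'\rightharpoonup z$ with $z$ adjacent to $u$ and $z'$ not. Since $z\not\preceq u$, every member contains $u\ast\!\!\to z$. Some member therefore contains $u\ast\!\!\to z\leftarrow z'$. As $z\preceq z'$, this contradicts Lemma 4.2.

(ii) implies (iii) by the definition of $\preceq$.

(iii) implies (i). We use Theorem 3.1 and induction over a run of R0–R4. All marks placed in the run are present in $M$. The arrowheads of R0 are fixed by fans. R1 is covered by A3, and R2 by A1 and A2. In R3, the vertex $z$ is a non-collider between $u$ and $w$ in $M$, so A1 applies. In R4, the arrowhead at $y$ follows from $v\ast\!\!\to q\to y$ by A2. If R4 places $y\ast\!\!\to v$, then this arrowhead is fixed by a fan, and $q\ast\!\!\to v$ follows from it by A1. □

In particular, every arrowhead fixed by a fan in some member is in $P$. Moreover, if $v\preceq u$ are adjacent, then $u$ is a peer of $v$ when they share a bucket, and a successor otherwise.

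### Tails

Call an edge $v\rightharpoonup y$ *firm* if its mark at $v$ is fixed by a fan in $P$. Firm edges are a variant of the visible edges of Zhang [2008a]. Call $v$ *free in* a set $S$ if $Out(v)\cap S$ is a clique and no firm edge leads from $v$ to $S$.

**Lemma 4.4.**

*(a) If $v\rightharpoonup y$ is firm, then the tail at $v$ is invariant and $y$ is a successor of $v$.*

*(b) If $p$ is a successor of $v$ and $p\rightharpoonup c$ is not firm, then $c$ is a successor of $v$.*

*(c) If in some member all edges between $v$ and $S$ have an arrowhead at $v$, then $v$ is free in $S$.*

*Proof.* (a) Let $\langle q_0,\dots,q_k=v,y\rangle$ be a fan in $P$ and let $M$ be a member. If $q_1,\dots,q_{i-1}$ are parents of $y$ in $M$, then $\langle q_0,\dots,q_i,y\rangle$ is a fan in $M$. It cannot fix an arrowhead, as $q_i\rightharpoonup y$. By induction, $M$ has a tail at $v$. If $k=1$, then $v$ has an arrowhead, so $v\to y$ in every member. If $k\ge2$, then $y\rightharpoonup v$ would give $q_{k-1}\preceq v$, although $v\ast\!\!\to q_{k-1}$ is in $P$.

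(b) The vertices $v$ and $c$ are distinct. They are adjacent, since otherwise $\langle v,p,c\rangle$ is a fan. Further, $v\preceq p\preceq c$ and $p\not\preceq v$, so $c$ lies in a later bucket than $v$.

(c) By (a), no firm edge leads from $v$ to $S$. Two nonadjacent vertices in $Out(v)\cap S$ would form an unshielded collider at $v$ in that member, and its arrowheads would be in $P$. □

The next lemma constructs members with prescribed arrowheads. It is an analogue for MAGs of the sink elimination of Dor and Tarsi [1992]. Its proof shortens collider paths in the manner of Zhao et al. [2005] and Ali et al. [2009].

**Lemma 4.5.** *Let $r\colon V\to\{0,1,2,\dots\}$ take each positive value at most once. Suppose that vertices of rank $0$ have no arrowheads in $P$, and that every other $v$ is free in $\{u: r(u)<r(v)\}$. Let $H$ have the adjacencies of $P$, with $u\ast\!\!\to v$ whenever $P$ has this arrowhead or $r(u)<r(v)$, and with tails elsewhere. Then $H$ is a member.*

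*Proof.* Call an arrowhead of $H$ *new* if it is not in $P$. A new $u\ast\!\!\to v$ satisfies $v\rightharpoonup u$ and $r(u)<r(v)$. Call a fan of $H$ *bad* if it fixes a new arrowhead.

*Step 1: $H$ is ancestral.* Undirected edges join vertices of rank $0$, and these have no arrowheads. An edge $v\to u$ implies $v\rightharpoonup u$ and $r(v)<r(u)$. So a directed path from $v$ to $u$ excludes a new arrowhead $u\ast\!\!\to v$ by the ranks, and one from $P$ by Theorem 4.3.

*Step 2: Shortening collider paths.* Let $\pi$ be a collider path in $H$ with a new arrowhead $z\ast\!\!\to v$ at an inner vertex $v$. If both arrowheads of $\pi$ at $v$ are new, choose $z$ of maximal rank. List $\pi$ from $z$ through $v$ to its end as $z,w_0=v,w_1,\dots,w_s$. Let $j\ge1$ be least such that $j=s$ or $w_j$ is not a parent of $z$. We claim that

- (α) $\langle w_j,\dots,w_0,z\rangle$ is a bad fan, or
- (β) deleting $w_0,\dots,w_{j-1}$ from $\pi$ leaves a collider path.

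If $w_j$ and $z$ are nonadjacent, (α) holds. Otherwise, we check the marks on their edge. If $w_j$ is an inner vertex of $\pi$, then it is neither a parent of $z$ nor in $U_H$, so its mark is an arrowhead. Suppose $z$ is an inner vertex and its mark is a tail. Then $z\to w_j$. For $j\ge2$, we get $w_{j-1}\to z\to w_j\ast\!\!\to w_{j-1}$, contradicting Step 1. For $j=1$, we get $v\rightharpoonup z\rightharpoonup w_1$, so $w_1\ast\!\!\to v$ is new by Theorem 4.3. As $r(w_1)>r(z)$, this contradicts the choice of $z$. Hence (β) holds.

*Step 3: There is no bad fan.* Let $\pi=\langle q_0,\dots,q_k,y\rangle$ be a shortest one. Then $q_k\rightharpoonup y$ and $r(y)<r(q_k)$. By freeness, this edge is not firm, so $\pi$ is not a fan in $P$.

If $k=1$, it follows that $q_0\ast\!\!\to q_1$ is new. Then $q_0$ and $y$ are nonadjacent vertices of lower rank in $Out(q_1)$, contradicting freeness.

If $k\ge2$, it follows that $\pi$ has a new arrowhead at some $q_i$ with $1\le i<k$. Apply Step 2 with $v=q_i$. If $z=q_{i+1}$, the vertices $w_0,\dots,w_j$ lie among $q_i,\dots,q_0$. If $z=q_{i-1}$, then
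$$r(z)<r(q_i)<r(y)<r(q_k),$$
so $q_k$ is not a parent of $z$, and $w_0,\dots,w_j$ lie among $q_i,\dots,q_k$. In both cases, the fan in (α) omits $y$, and the path in (β) retains $q_0$, $q_k$, and $y$. Either is a shorter bad fan, a contradiction.

*Step 4: $H$ is a member.* Suppose $H$ has an inducing path between nonadjacent vertices, and take a shortest one. Both (α) and (β) are impossible, so it has no new arrowhead at an inner vertex. It is then a collider path in $G$ of the kind excluded by Lemma 4.2. Thus $H$ is a MAG. Every arrowhead fixed by a fan in $H$ or in $G$ belongs to $P$, and hence to both graphs. Theorem 3.2 gives the equivalence. □

Freeness requires that successors be adjacent to each other, and testing this repeatedly would be expensive. Our key observation is that the test can be omitted during the elimination and performed once at the end.

**Definition 4.6.** *A vertex $v\in W$ is* removable *from $W$ if no firm edge leads from $v$ to $W$, and every peer of $v$ in $W$ is adjacent to all other vertices of $Out(v)\cap W$. The set $Core(y)$ is obtained from $W=V$ by deleting removable vertices other than $y$ as long as possible.*

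A removable vertex stays removable when $W$ shrinks. Hence no run deletes a vertex of the final set of another run, as the first such vertex would be removable from that set. So $Core(y)$ does not depend on the order of deletions.

**Theorem 4.7** (Tail criterion). *Let $v\rightharpoonup y$. The mark at $v$ on this edge is a tail in $P$ if, and only if,*

*(I) $v\in Core(y)$, or*

*(II) $v$ has two nonadjacent successors in $Core(y)$.*

*Proof.* Let $T$ be the set of all vertices that satisfy (I) or (II). Note that $y\in T$.

For the first direction, let $M$ be a member and put $X=An_M(y)\cup U_M$. The set $X$ is closed under taking parents. Thus, for $w\notin X$, all edges between $w$ and $X$ have an arrowhead at $w$. Suppose $Core(y)\not\subseteq X$, and let $w$ be the last vertex of $Core(y)\setminus X$ in a topological order of $M$. All edges between $w$ and $Core(y)$ have an arrowhead at $w$. By Lemma 4.4(c), $w$ is free in $Core(y)$ and hence removable, a contradiction. So $Core(y)\subseteq X$. By Lemma 4.4(c) again, no vertex outside $X$ satisfies (II). Therefore $T\subseteq X$, and every neighbor of $y$ in $T$ has a tail on its edge to $y$ in $M$.

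For the second direction, compute $Core(y)$ bucket by bucket, starting with the last. This is a complete run, because the removability of a vertex depends only on its own bucket and later ones. Consider the moment at which some $u\notin T$ is deleted from the current set $W$. We claim that $u$ is free in $W\cup T$.

Suppose $Out(u)$ contains some $w\in T\setminus W$. Then $w$ has nonadjacent successors $c,c'\in Core(y)$, and it was deleted while $u,c,c'$ were present. In particular, its edges to $c$ and $c'$ are not firm. If $w$ is a successor of $u$, then so are $c$ and $c'$, by Lemma 4.4(b). If $w$ is a peer of $u$, then $u$ is adjacent to $c$ and $c'$ since $w$ was removable. They are again successors of $u$, as $u$ and $w$ share a bucket. Both cases give $u\in T$, a contradiction.

Hence $Out(u)\cap(W\cup T)=Out(u)\cap W$. The successors of $u$ in $W$ lie in finished buckets and thus in $Core(y)$. They are pairwise adjacent, since $u\notin T$. Together with the removability of $u$, this proves the claim.

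Now assign rank $0$ to $T\cap U_G$. Continue with the rest of $T$ in a topological order of $G$, and then with $V\setminus T$ in reverse order of deletion. The freeness required in Lemma 4.5 holds on $T\setminus U_G$ by Lemma 4.4(c) applied to $G$, and on $V\setminus T$ by the claim. If $v\notin T$, then $r(y)<r(v)$, so the resulting member contains $y\ast\!\!\to v$. □

**Example 1.** Let $G$ consist of $a\to c\to d\to y$ and $a\to y$. Only the arrowheads at $y$ are invariant. Neither $a$ nor $d$ is removable, as their peer $c$ is not adjacent to $y$. Nor is $c$, which has nonadjacent peers. So $Core(y)=V$, and $P$ contains $a\to y\leftarrow d$.

**Example 2.** Let $G$ be an undirected 4-cycle through $v$ with a pendant edge $v-y$. No vertex of the cycle is ever removable, but $y$ is. The pendant edge gets a tail at $v$ and a circle at $y$.

Condition (II) plays no role in these examples. Section 6 shows that it carries the full difficulty of the problem.

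## 5 COMPUTING THE PAG ALGORITHMICALLY

Theorems 4.3 and 4.7 establish the correctness of Algorithm 1. It remains to implement its steps.

> **input:** A MAG $G$.
> **output:** The PAG of $G$.
>
> 1. Find the arrowheads fixed by fans in $G$ and close them under A1–A3.
> 2. Keep these arrowheads, replace all other marks by circles, and find the firm edges.
> 3. **foreach** $y\in V$ **do** compute $Core(y)$.
> 4. **foreach** $v\rightharpoonup y$ **do** place a tail at $v$ if (I) or (II) holds.
>
> **Algorithm 1:** Transforming a MAG into its PAG.

**Lemma 5.1.** *Lines 1 and 2 take time $O(\Delta m)$.*

*Proof.* We find fans by the search through parent districts of Wienöbst et al. [2022]. Fix $y$, and call a neighbor of $y$ *exposed* if it receives an arrowhead from a vertex that is neither $y$ nor adjacent to $y$. Consider the neighbors $q$ whose edge to $y$ has no arrowhead at $q$. Search this set along bidirected edges, starting from its exposed vertices, and let $Q(y)$ be the set reached.

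The mark at a neighbor $v$ on its edge to $y$ is fixed by a fan if, and only if, $v$ is exposed or $v\ast\!\!\to q$ for some $q\in Q(y)$. Necessity is immediate. For sufficiency, append $v,y$ to the search path leading to $q$, or cut that path at $v$ and append $y$ if it already contains $v$. The search scans the adjacency lists of the neighbors of $y$. Over all $y$, this costs $O(\sum_v\deg(v)^2)=O(\Delta m)$.

For the closure, each derived arrowhead $u\ast\!\!\to v$ is processed once, by comparing the adjacency lists of $u$ and $v$ in time $O(\Delta)$. □

By Theorem 3.2, two MAGs with the same adjacencies are equivalent exactly if line 1 returns the same arrowheads. We thus obtain a canonical form within the time bound of the pairwise test of Wienöbst et al. [2022].

From here on, we also store an adjacency matrix.

**Lemma 5.2.** *After preprocessing in time $O(nm)$, each set $Core(y)$ can be computed in time $O(m)$.*

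*Proof.* Let $K_v$ consist of $v$ and its peers in the current set $W$. By Lemma 4.4(a), $v$ is removable if, and only if,

1. $K_v$ is a clique, and
2. for every successor $c\in W$ of $v$, the edge $v\rightharpoonup c$ is not firm and $c$ is adjacent to all of $K_v$.

We call a clique that lies inside one bucket a *peer clique*.

*Preprocessing.* Repeatedly eliminate a vertex $z$ whose remaining peers are pairwise adjacent, and record the clique $C_z$ formed by $z$ and these peers. Maintaining, for each vertex, the number of nonadjacent pairs among its remaining peers does this in time $O(\Delta m)$. Let $R$ be the set left over. Each vertex of $R$ has two nonadjacent peers in $R$, so no run deletes a vertex of $R$, and condition 1 always fails on $R$.

Every peer clique not contained in $R$ lies in $C_z$ for its first eliminated vertex $z$. The sets $C_z$ have total size at most $n+m$. For each of them and each vertex $c$, we tabulate the number $h(C_z,c)$ of neighbors of $c$ in $C_z$. This takes time $O(nm)$.

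*Invariant.* During the run for $y$, we maintain a family of *live* sets, initially the sets $C_z$, together with their rows of $h$. Each live set is a peer clique in $W$, and each peer clique in $W$ not contained in $R$ lies in a live set.

Every live set containing $v$ is a subset of $K_v$. So condition 1 holds exactly if one of them has size $|K_v|$. Each vertex stores $|K_v|$ and keeps its live sets in doubly linked lists indexed by size. In constant time, we can thus test condition 1 and, if it holds, obtain a live set $C=K_v$. A successor $c$ is then adjacent to all of $K_v$ exactly if $h(C,c)=|C|$.

*Deletion.* To delete $v$, take such a set $C$ and discard all other live sets containing $v$. They are subsets of $C$, so the invariant is preserved. Then remove $v$ from $C$, decrement $h(C,c)$ for the neighbors $c$ of $v$, and update the lists and counters of the vertices in $C$. Only one row of $h$ changes. The cost is $O(\deg(v))$ plus the size of the discarded sets, which sums to $O(m)$.

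*Finding removable vertices.* We examine a vertex at the start and whenever one of its neighbors is deleted. Once condition 1 holds, a pointer advances through its successors, passing those that have left $W$ or meet condition 2. Both properties persist as $W$ shrinks, so the pointer never moves back. The vertex is removable when the pointer reaches the end. All examinations cost $O(m)$.

Finally, we undo the changes to $h$ in time $O(m)$. □

**Theorem 5.3.** *MAG-TO-PAG can be solved*

*(a) in time $O(nm)$ plus one call to EDGE-4-CLIQUE on $3n$ vertices, and hence in time $O(n^{3.26})$;*

*(b) combinatorially in time $O(m(n+b))$, where $b$ is the number of bidirected edges of the input.*

*Proof.* By Lemmas 5.1 and 5.2, lines 1–3 take time $O(nm)$. Only condition (II) remains.

(a) Take three copies $V_1,V_2,V_3$ of $V$. The sets $V_1$ and $V_3$ are independent and completely joined to each other. Two vertices of $V_2$ are joined if they are nonadjacent in $G$. Join $v_1$ to $c_2$ if $c$ is a successor of $v$, and $y_3$ to $c_2$ if $c\in Core(y)$. The edge $v_1y_3$ lies in a 4-clique exactly if (II) holds for $v$ and $y$.

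(b) Let $S$ be the set of successors of $v$ in $Core(y)$. We count the edges of $P$ inside $S$ and compare the result with $\binom{|S|}{2}$. There are three kinds.

*Firm edges.* If $p\rightharpoonup c$ is firm and $c\in Core(y)$, then $p\in Core(y)$. So their number is $\sum_{c\in S}f(v,c)$, where $f(v,c)$ counts the successors of $v$ with a firm edge to $c$. These values do not depend on $y$ and take total time $O(\Delta m)$.

*Edges $p\rightharpoonup c$ that are not firm.* If $p\in S$ and $c\in Core(y)$, then $c\in S$ by Lemma 4.4(b). So their number is $\sum_{p\in S}g(p,y)$, where $g(p,y)$ counts the non-firm edges from $p$ into $Core(y)$, with weight $1/2$ for edges to peers. These values do not depend on $v$ and take total time $O(nm)$.

*Bidirected edges.* There are at most $b$ of them in $P$, and we inspect each.

Each of the at most $2m$ pairs $v\rightharpoonup y$ thus takes time $O(n+b)$. □

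In particular, the algorithm runs in time $O(nm)$ on DAGs and on all MAGs with $O(n)$ bidirected edges. It never needs more than $O(m^2)\subseteq O(n^4)$.

## 6 MATCHING LOWER BOUNDS

We now show that the call to EDGE-4-CLIQUE cannot be avoided, even without selection bias.

Let $\Gamma$ be an undirected graph on $N$ vertices, none of them isolated, and let $J$ be a set of at least two of its vertices. The graph $G(\Gamma,J)$ has vertices $a_i,y_i$ for each vertex $i$ of $\Gamma$, and $u_j,c_j,e_j,f_j$ for each $j\in J$. Its edges are

- $u_j\to c_j\to e_j\to f_j$ for all $j\in J$,
- $a_i\to c_j$ and $f_j\to y_i$ whenever $i$ and $j$ are adjacent in $\Gamma$,
- $c_j\leftrightarrow c_k$ whenever $j\neq k$ are *nonadjacent* in $\Gamma$, and
- $a_i\to y_l$, $u_j\to y_l$, and $c_j\to y_l$ for all $i,j,l$.

**Lemma 6.1.** *$G(\Gamma,J)$ is a MAG. Its PAG contains $a_i\to y_l$ if $i$ and $l$ have two adjacent common neighbors in $J$, and $a_i\circ\!\!\to y_l$ otherwise.*

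*Proof.* Directed edges go forward in the order $a,u,c,e,f,y$ of vertex types, and bidirected edges join $c$-vertices. So the graph is ancestral, and an inducing path between nonadjacent vertices has at least two inner vertices. These are joined by bidirected edges and are thus $c$-vertices. The endpoints then have type $a$, $u$, or $c$. No such vertex has a $c$-vertex as a proper ancestor. Hence the graph is a MAG.

Next, all its arrowheads are invariant. The vertex $c_j$ has a parent of type $a$, and $u_j$ forms an unshielded collider with every other vertex that sends an arrowhead to $c_j$. Every parent of $y_l$ forms an unshielded collider with some $u_j$, since $|J|\ge2$. The arrowheads at $e_j$ and $f_j$ follow by A3. Consequently, there are no peers, the successors of a vertex are its children, and $Core(y_l)$ consists of $y_l$ and the vertices with a path of firm edges to it.

The edges $c_j\to e_j$, $e_j\to f_j$, and $f_j\to y_l$ are firm, by fans with three vertices. No other edge is. Indeed, the vertex $q_1$ of a fan for a firm edge into $w$ is a parent of $w$ and receives an arrowhead from a non-neighbor of $w$. For $w=c_j$, no parent has an arrowhead. For $w=y_l$, the vertex $q_1$ must be some $f_j$. It has only one arrowhead and cannot be a collider, so the fan ends with $f_j\to y_l$.

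Hence $Core(y_l)$ consists of $y_l$ and the vertices $c_j,e_j,f_j$ with $j$ adjacent to $l$. It does not contain $a_i$. The successors of $a_i$ in it are $y_l$ and those $c_j$ for which $j$ is a common neighbor of $i$ and $l$. As $y_l$ is adjacent to every $c_j$, condition (II) holds exactly if two of these common neighbors are adjacent in $\Gamma$. Theorem 4.7 completes the proof. □

**Theorem 6.2** (Main theorem).

*(a) MAG-TO-PAG on $n$ vertices reduces in time $O(n^3)$ to one instance of EDGE-4-CLIQUE on $3n$ vertices. EDGE-4-CLIQUE on $N$ vertices reduces in time $O(N^2)$ to one instance of MAG-TO-PAG on at most $6N$ vertices.*

*(b) MAG-TO-PAG has a truly subquartic combinatorial algorithm if, and only if, 4-clique detection has one.*

*(c) Let $1\le\beta\le2$. If MAGs with $O(n^\beta)$ bidirected edges can be transformed combinatorially in time $O(n^{2+\beta-\varepsilon})$, then 4-cliques can be detected combinatorially in time $O(N^{4-\varepsilon})$.*

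*Proof.* (a) The first reduction is Theorem 5.3(a). For the second, drop isolated vertices and apply Lemma 6.1 with $J$ the whole vertex set. An edge $il$ lies in a 4-clique exactly if the PAG contains $a_i\to y_l$.

(b) By (a), it suffices to solve EDGE-4-CLIQUE with a detection algorithm of time $O(N^{4-\varepsilon})$. We use the blocking technique of Vassilevska Williams and Williams [2018]. Form the 4-partite graph on four copies of the vertex set, and split each copy into blocks of size about $\sqrt N$. For each of the $O(N^2)$ quadruples of blocks, repeat the following while the quadruple contains a 4-clique: find one, report its edge between the first two copies, and delete that edge permanently.

Every edge lying in a 4-clique is reported, since only reported edges between the first two copies are deleted. A clique is found within a constant factor of the detection time by halving all four blocks and recursing into one successful combination. There are $O(N^2)$ successful and $O(N^2)$ unsuccessful searches. The total time is $O(N^{4-\varepsilon/2})$.

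(c) Cover the vertices of $\Gamma$ by $O(N^{1-\beta/2})$ groups of size $\lceil N^{\beta/2}\rceil$. Apply Lemma 6.1 to each union $J$ of at most two groups. This gives $O(N^{2-\beta})$ MAGs with $\Theta(N)$ vertices and $O(N^\beta)$ bidirected edges. The graph $\Gamma$ has a 4-clique exactly if one of their PAGs contains $a_i\to y_l$ for an edge $il$. □

Part (c) matches the term $mb$ of Theorem 5.3 on dense graphs. The term $nm$ meets known barriers already for DAGs. Computing transitive closures is as hard as Boolean matrix multiplication, for which no truly subcubic combinatorial algorithm is known. For sparse graphs, the *$k$-cycle hypothesis* states that there is no $\varepsilon$ such that, for every fixed $k$, directed $k$-cycles in graphs with $M$ edges can be detected in time $O(M^{2-\varepsilon})$ [Ancona et al., 2019].

**Theorem 6.3.** *Computing the transitive closure of a DAG with $N$ vertices reduces in time $O(N^2)$ to computing the PAG of a DAG with $O(N)$ vertices. Under the $k$-cycle hypothesis, the PAG of a DAG of maximum degree five cannot be computed in time $O(n^{2-\varepsilon})$.*

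*Proof.* Let $D$ be a DAG. Add sources $a$, each with one child $s(a)$ in $D$, and sinks $y$, each with one parent $t(y)$ in $D$. Add any set of edges $a\to y$ with $s(a)\ne t(y)$. Finally, give each vertex of $D$ and each added sink two new parents of degree one.

Every arrowhead is now part of an unshielded collider, so there are no peers. Every edge leaving a vertex of $D$ is firm. No other edge is firm, since its tail vertex has no arrowhead and lies in no triangle. Thus $Core(y)=\{y\}\cup An_D(t(y))$. As $s(a)$ and $y$ are nonadjacent, Theorem 4.7 shows that $a\to y$ keeps its tail exactly if $s(a)\in An_D(t(y))$.

For the first claim, use one source and one sink per vertex of $D$, with all permitted edges between them.

For the second claim, use color-coding [Alon et al., 1995]. Color the vertices of the given digraph randomly with $0,\dots,k-1$, and keep the edges that increase the color by one modulo $k$. Redirect the edges entering each vertex $v$ of color $0$ to a new copy $v'$. This yields a DAG $D$ in which a path from $v$ to $v'$ corresponds to a $k$-cycle. A given $k$-cycle survives with probability at least $k^{-k}$.

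For each such $v$, add one edge $a\to y$ with $s(a)=v$ and $t(y)=v'$. Before adding the new parents, replace every vertex of $D$ by a directed path with one node per incident edge, incoming edges first. This preserves reachability. The final DAG has $O(M)$ vertices and maximum degree five, and its PAG answers all the queries. □

## 7 RELATED PROBLEMS

The FCI algorithm does not receive a MAG. Its orientation stage starts from the adjacencies of an unknown MAG and a separating set for each nonadjacent pair, which we assume is stored as a bit vector. Rules R0 and R4 then orient $v$ as a collider exactly if $v$ is outside the set that separates the ends of the path [Zhang, 2008b].

**Corollary 7.1.** *The bounds of Theorem 5.3 and the equivalence in Theorem 6.2(b) also hold for the orientation stage of FCI.*

*Proof.* Lines 2–4 of Algorithm 1 need only the invariant arrowheads. So it suffices to run R0–R4 in time $O(\Delta m)$. Rule R0 inspects each path of length two once. Each newly placed mark is matched against R1 and R2 in time $O(\Delta)$.

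We handle R3 in one pass, after R0 and R1 have been exhausted. For each $u\ast\!\!\to v$ placed by R0 and each common neighbor $z$ with $z\ast\!\!-\!\!\circ v$, orient $z\ast\!\!\to v$ unless R0 placed $u\ast\!\!\to z$. This covers every possible application of R3. To see that it is sound, let $u\ast\!\!\to v\leftarrow\!\!\ast w$ be unshielded. As R1 left a circle, $z$ is adjacent to $w$. It is a non-collider between $u$ and $w$ in every member, so A1 applies.

For R4, maintain the sets $Q(y)$ of Lemma 5.1, using only the directed and bidirected edges and the arrowheads placed so far. Store with each $q\in Q(y)$ the non-neighbor of $y$ at which its path starts. Rule R4 applies exactly if $v\ast\!\!\to q$ and $v\circ\!\!-\!\!\ast y$ for some $q\in Q(y)$. A new mark is checked against the neighbors of the two ends of its edge, and a vertex scans its neighbors when it enters some $Q(y)$. The total cost is $O(\Delta m)$.

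For the lower bound, nonadjacent $x,y$ in $G(\Gamma,J)$ are separated by $(An(x)\cup An(y))\setminus\{x,y\}$ [Richardson and Spirtes, 2002]. All these sets can be written down in time $O(N^3)$. □

This contrasts with the orientation stage of the PC algorithm, which takes cubic time [Wienöbst et al., 2021].

If the input is an acyclic directed mixed graph, it can first be converted into a MAG in time $O(n^4)$ [Hu and Evans, 2020]. Algorithm 1 then yields the PAG within the same bound. By Theorem 6.2, a faster conversion would not give a truly subquartic combinatorial algorithm for the whole task unless 4-clique detection has one.

## 8 CONCLUSIONS

We gave a direct transformation of MAGs into PAGs and proved that the task is equivalent, up to cubic time, to finding the edges that lie in 4-cliques. Under the stated hypotheses, Chickering's linear running time cannot be attained for PAGs, even if the input is a DAG of bounded degree. Applications that only need to compare or store equivalence classes can use the invariant arrowheads, which take time $O(\Delta m)$.

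Our analysis concerns the worst case, and an experimental comparison with rule-based implementations remains to be done. It is also open whether all sets $Core(y)$ can be computed in the time of a square matrix product. A positive answer would be the main step towards showing that DAG-to-PAG is exactly as hard as transitive closure.
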